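# Max-Min Fair Explore-Then-Commit: A Short Regret Proof with One Extra Arm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Fair Probabilistic Explore-Then-Commit (FP-ETC) algorithm of Guo, Zhang, Li, and Krunz learns a randomized schedule that maximizes the minimum throughput of coexisting wireless links. Their main theorem bounds its expected regret by $O(T^{2/3}(K\log T)^{1/3})$ for $K$ arms and $T$ rounds. This paper gives a short proof of that theorem. We regard the committed strategy as one more arm, sampled at least as often as the others. A single random variable then controls both the estimation error and the fluctuations of the collected rewards, and the theorem follows from one chain of inequalities and one use of Hoeffding's lemma. The proof gives explicit constants and shows that the factor $\log T$ can be removed by retuning the exploration length.**

***Index Terms*—Multi-armed bandit, max-min fairness, explore-then-commit, regret analysis.**

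## I. Introduction

Wireless links that share an unlicensed band can gain throughput by transmitting concurrently, but the gain may be spread unevenly. Guo, Zhang, Li, and Krunz [1] model fair scheduling in this setting as a multi-armed bandit. Each arm is a *concurrent transmission set* (CTS) of links, and the learner is judged by the total reward of its worst-served link. Their FP-ETC algorithm samples every CTS equally often and then commits to the empirically best distribution over CTSes. We reprove its regret bound, for the same algorithm and the same definition of regret.

### A. Motivation

The regret in [1] involves the minimum of the *realized* link totals, so a guarantee on mean rewards is not enough. As a toy example, take two links that always succeed alone and always fail together. The optimal strategy picks each link with probability $1/2$. Over two rounds each link has expected total $1$, yet the smaller total has expectation $1/2$.

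A proof must therefore control both the estimation error of the exploration phase and the fluctuations after commitment. We observe that these are errors of the same kind and can be bounded together.

### B. Related Work and Challenges

The proof in [1] extends the textbook analysis of explore-then-commit [2, Ch. 1]. It first bounds an intermediate regret defined through mean rewards, and then compares that quantity with the true regret. It uses four lemmas, two high-probability events, and three separate applications of Hoeffding's inequality, to the exploration phase, the benchmark, and the commit phase.

Exploring before committing to a distribution has also been studied for Nash social welfare [3] and for vector losses [4]. The closest short argument that we know is that of Akash and Gajane [5, Thm. 1] for zero-sum games. Like [1], they show that entrywise error $\varepsilon$ costs the empirical max-min strategy at most $2\varepsilon$. However, their regret is an expected sum of mean payoffs. In the present model, their argument bounds only the intermediate regret and leaves the fluctuations untreated.

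Agrawal and Devanur [6] obtain regret of order $\sqrt T$, up to logarithms, for concave Lipschitz objectives. Their algorithms are different, so their bounds do not apply to FP-ETC. The authors of [1] have also studied further algorithms for this model [7], [8]. We have not examined the proofs in those two papers, and our comparison is with the proof printed in [1].

The individual tools used below are known. The $2\varepsilon$ comparison appears in [1], [5], bounding the benchmark by concavity is standard [6, Sec. 2.2], and so is the exponential-moment bound on a maximum [9, Sec. 2.5]. The committed strategy is even called a "virtual arm" in [1, Remark 3], where that view leads to a concentration bound over all strategies. What we add is to give this arm its own sample mean, formed from the commit-phase rewards, and to analyze it together with the $K$ real arms.

### C. Contributions

(1) We prove the main theorem of [1] with a single concentration estimate. The proof needs no intermediate regret, no splitting into good and bad events, no superadditivity lemma, and no concentration for the benchmark. Its only outside ingredients are Jensen's inequality and Hoeffding's lemma.

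(2) We obtain an explicit bound for every exploration length and all numbers of links and arms. It yields the rate of [1] with constant $9$, and also a rate without the factor $\log T$.

## II. System Model and Problem Formulation

There are $N$ links, indexed by $\mathcal N=\{1,\dots,N\}$, and $K$ arms, indexed by $[K]=\{1,\dots,K\}$. Playing arm $a$ in round $t$ gives each link $l$ an observed reward $r(a,l,t)\in[0,1]$ with unknown mean $g(a,l)$. The reward arrays are i.i.d. over rounds and independent of the randomness used to draw arms. Rewards within a round may be dependent. Logarithms are natural.

*Remark 1:* In the coexistence problem, the arms are the $K=2^N-1$ nonempty sets of links, and a link outside the chosen set receives reward $0$. In particular, $N\le K$. We allow arbitrary $N$ and $K$.

**Definition 1 (Max-Min Value).** *For a probability vector $\mathbf p=(p_1,\dots,p_K)$, let*

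$$f(\mathbf p)=\min_{l\in\mathcal N}\sum_{a\in[K]}p_a\,g(a,l), \tag{1}$$

*and let $\mathbf p^*$ be a maximizer of $f$.*

Let $a_1,\dots,a_T$ be the learner's arms, and let $b_1,\dots,b_T$ be independent draws from $\mathbf p^*$. As in [1, Eq. (4)], the regret is

$$R_T=\min_{l\in\mathcal N}\sum_{t=1}^T r(b_t,l,t)-\min_{l\in\mathcal N}\sum_{t=1}^T r(a_t,l,t). \tag{2}$$

Expectations are over the rewards and both sequences of arms. Note that $R_T\le T$ always.

## III. Analysis of Fair Probabilistic Explore-Then-Commit

Alg. 1 recalls FP-ETC. In this section we introduce the extra arm, state one concentration bound, and deduce the regret bound.

**Algorithm 1** FP-ETC [1], with a positive integer input $m$, stopped after round $T$

1. In rounds $1,\dots,mK$, play the arms cyclically. Let $\hat g(a,l)$ be the average of the $m$ rewards that link $l$ received from arm $a$.
2. Fix a probability vector $\hat{\mathbf p}$ maximizing $\hat f(\mathbf p)=\min_{l\in\mathcal N}\sum_{a\in[K]}p_a\,\hat g(a,l)$.
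3. In each later round, draw $a_t$ independently from $\hat{\mathbf p}$ and play it.

### A. Concentration Bound

Suppose that the commit phase has length $n=T-mK\ge m$. Otherwise the regret bound below is trivial.

**Definition 2 (Extra Arm).** *Arm $0$ is the action "draw an arm from $\hat{\mathbf p}$ and play it." Its mean, given the exploration phase, and its sample mean are*

$$g(0,l)=\sum_{a\in[K]}\hat p_a\,g(a,l),\qquad \hat g(0,l)=\frac1n\sum_{t=mK+1}^{T}r(a_t,l,t). \tag{3}$$

FP-ETC thus plays $K+1$ arms, each at least $m$ times. Denote the largest error among their sample means by

$$\Delta=\max_{0\le a\le K,\ l\in\mathcal N}\big|\hat g(a,l)-g(a,l)\big|, \tag{4}$$

and put $L=\log\big(2N(K+1)\big)$.

**Lemma 1.** *If $n\ge m$, then $\mathbb E[\Delta]\le\sqrt{L/(2m)}$.*

This is the usual bound on the largest error of finitely many sample means, which requires no independence between the means. Section VI-A gives the proof.

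### B. Upper Bound on Regret

**Theorem 1.** *For all positive integers $N,K,T,m$, FP-ETC satisfies*

$$\mathbb E[R_T]\le m(K+1)+3T\sqrt{\frac{L}{2m}}. \tag{5}$$

*In particular, let $T\ge2$ and $m=\lceil (T/K)^{2/3}(\log T)^{1/3}\rceil$. If $K=2^N-1$, or more generally if $N\le\max\{K,T^2\}$, then*

$$\mathbb E[R_T]\le 9\,T^{2/3}(K\log T)^{1/3}. \tag{6}$$

*Proof outline:* During the commit phase, every link earns at least $f(\mathbf p^*)-3\Delta$ per round on average. The benchmark earns at most $f(\mathbf p^*)$ per round in expectation. Lemma 1 bounds the difference. Section VI-B gives the complete proof.

*Remark 2:* Eq. (6) is Theorem 1 of [1], with the exploration length chosen there. Any $m$ within constant factors of this choice gives the same order by (5). The condition on $N$ loses nothing when $K$ is arbitrary. The bound in [1, Eq. (19)] contains a term $2N/T$, dropped there as being of lower order, which exceeds the trivial bound $T$ when $N>T^2$. Combining (6) with $R_T\le T$ gives $\mathbb E[R_T]\le 9T^{2/3}(K\log T)^{1/3}+N/T$ for all $N$ and $K$.

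## IV. Other Consequences

The proof of Theorem 1 has two by-products.

### A. Removing the Factor $\log T$

Let $B'=T^{2/3}(KL)^{1/3}$ and $m=\lceil B'/K\rceil$, and note that $L>1$. If $K\le T$, then $B'/K\le m\le 2B'/K$, so the two terms of (5) are at most $4B'$ and $3B'/\sqrt2$. If $K>T$, then $R_T\le T\le B'$. Hence, for all $N,K,T$,

$$\mathbb E[R_T]\le 7\,T^{2/3}\big(K\log(2N(K+1))\big)^{1/3}.$$

### B. A High-Probability Bound

The proof in [1] also bounds $R_T$ with high probability along the way. To recover such a bound, assume $n\ge m$ and treat the benchmark as a second extra arm. Its mean is $\sum_a p_a^*g(a,l)$ and its sample mean is $\frac1T\sum_t r(b_t,l,t)$.

Let $\Delta'$ be the maximum in (4) taken over all $K+2$ arms. The first term of (2) is at most $Tf(\mathbf p^*)+T\Delta'$, so (9) below gives $R_T\le mK+4T\Delta'$. As in (7) below, $\mathbb E[e^{\lambda\Delta'}]\le 2N(K+2)e^{\lambda^2/(8m)}$. Markov's inequality with $\lambda=4m\varepsilon$ gives $\Pr(\Delta'>\varepsilon)\le2N(K+2)e^{-2m\varepsilon^2}$. Thus, for $\delta\in(0,1)$, with probability at least $1-\delta$,

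$$R_T\le m(K+1)+4T\sqrt{\frac{\log(2N(K+2)/\delta)}{2m}}.$$

This bound holds trivially when $n<m$.

## V. Conclusions and Future Work

Once the committed strategy is counted as an arm, the regret of FP-ETC is governed by the largest error in one table of sample means. This gives a short proof of the theorem of [1], with explicit constants. The argument uses the fact that the strategy stays fixed after exploration. It would be useful to find an equally short analysis for algorithms that keep updating it.

## VI. Appendix

### A. Proof of Lemma 1

We use Hoeffding's lemma [10], [9, Lemma 2.2]: if $X$ takes values in $[0,1]$, then $\mathbb E[e^{s(X-\mathbb EX)}]\le e^{s^2/8}$ for all real $s$.

*Proof.* Each $\hat g(a,l)$ is an average of $k\ge m$ independent $[0,1]$-valued variables with mean $g(a,l)$. For $a=0$, this holds conditionally on the exploration phase and $\hat{\mathbf p}$. Let $\lambda>0$. Apply Hoeffding's lemma with $s=\pm\lambda/k$ to the $k$ variables, multiply, and average over the conditioning if $a=0$. This gives

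$$\mathbb E\big[e^{\pm\lambda(\hat g(a,l)-g(a,l))}\big]\le e^{\lambda^2/(8k)}\le e^{\lambda^2/(8m)}.$$

There are $2N(K+1)=e^L$ choices of the sign, $a$, and $l$. The variable $e^{\lambda\Delta}$ is the largest of these exponentials, so it is at most their sum. By Jensen's inequality,

$$e^{\lambda\mathbb E[\Delta]}\le\mathbb E\big[e^{\lambda\Delta}\big]\le e^{L+\lambda^2/(8m)}. \tag{7}$$

Taking logarithms and setting $\lambda=\sqrt{8mL}$ proves the lemma. □

### B. Proof of Theorem 1

*Proof.* If $T<m(K+1)$, then (5) follows from $R_T\le T$. So assume $n\ge m$. For every link $l$,

$$\hat g(0,l)\ \ge\ g(0,l)-\Delta\ \ge\ \hat f(\hat{\mathbf p})-2\Delta\ \ge\ \hat f(\mathbf p^*)-2\Delta\ \ge\ f(\mathbf p^*)-3\Delta. \tag{8}$$

The first step is the definition of $\Delta$, and the third is the choice of $\hat{\mathbf p}$. The second and fourth hold because exchanging $g$ and $\hat g$ changes any weighted average over the arms by at most $\Delta$.

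Rewards are nonnegative and $f(\mathbf p^*)\le1$, so (8) gives

$$\min_l\sum_{t=1}^T r(a_t,l,t)\ \ge\ n\min_l\hat g(0,l)\ \ge\ Tf(\mathbf p^*)-mK-3T\Delta. \tag{9}$$

For the benchmark,

$$\mathbb E\Big[\min_l\sum_{t=1}^T r(b_t,l,t)\Big]\ \le\ \min_l\,\mathbb E\Big[\sum_{t=1}^T r(b_t,l,t)\Big]\ =\ Tf(\mathbf p^*). \tag{10}$$

Hence $\mathbb E[R_T]\le mK+3T\,\mathbb E[\Delta]$, and Lemma 1 yields (5).

For (6), write $B=T^{2/3}(K\log T)^{1/3}$, so that $m=\lceil B/K\rceil$. We may assume $T\ge3$ and $K\le T$, since otherwise $9B\ge T$. Then $B/K\le m\le2B/K$. Also $N\le T^2$, so $L\le\log(2T^2(T+1))\le4\log T$. Substituting in (5),

$$\mathbb E[R_T]\le4B+3\sqrt{\frac{2T^2K\log T}{B}}=(4+3\sqrt2)B\le9B.\qquad\square$$
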